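# A Sharp Braking-Volume Law for Satellite Safe Sets under Low Thrust and Time-Invariant Gravity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the set of states from which a low-thrust satellite cannot be kept safe. Consider a point mass with thrust acceleration up to $a$ in every direction, moving among finitely many compact smooth constraint surfaces in a time-invariant potential. Fix an energy, and suppose that the accessible region is bounded or that gravity vanishes at infinity. Then all states of that energy lie on safe periodic trajectories, except for a set whose heading-averaged volume is at most the integral of the gravity-free braking distance $\|v\|^2/(2a)$ over the constraint surfaces. The bound is sharp, and it holds however much gravity exceeds thrust. For bounded regions, and with small thrust and clearance margins, nearly the same bound holds with a prediction horizon of order the braking time times a logarithm. Robust Control Barrier Functions (RCBFs) certify these safe states under matched and unmatched disturbances, at an explicit cost in thrust and clearance. A bound of order $1/a$, with a non-explicit constant, is also proved for constraints of relative degree two or higher, for bracket-generating systems with volume-preserving drift on compact connected manifolds.

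## 1 Introduction

This paper studies how large a safe set a satellite can have when its thrusters cannot overcome gravity. Control Barrier Functions (CBFs) [2] enforce safety by keeping the state in a controlled invariant set. No such set contains an inevitable collision state [14], so the amount of such states limits every CBF design.

Breeden and Panagou [5] construct three Robust CBFs (RCBFs) for constraints of high relative degree under input bounds. The first adds a braking distance $\dot h^2/(2a_{\max})$ to the constraint function $h$. For a satellite, $a_{\max}$ is the thrust that remains after cancelling the disturbance and the strongest gravity in the safe set. Their second construction also requires thrust to exceed gravity. The third predicts the outcome of an evading maneuver, but its hypothesis must be checked for each system, and its prediction horizon is left open. Accordingly, [5] treats low thrust around a point mass and high thrust around an irregular asteroid. This leaves two questions about low thrust in a general field: 1) how much of the state space can be kept safe at all, and 2) how far ahead one must look to certify it.

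Later methods enlarge the certified set for a given system. Backup CBFs have been made robust [19] and aggregated across several backup controllers [18], and Hamilton–Jacobi methods compute maximal safe sets numerically [10]. These methods do not bound the lost volume in advance. Without state constraints, recurrence of the drift and a bracket condition give controllability with arbitrarily small inputs [4,16]. For point-mass gravity with a minimum radius, Chen and Chitour [9] show that an orbit with an unsafe periapsis can be rescued only above a state-dependent thrust threshold. We know of no earlier estimate of the lost volume that is uniform over gravity fields.

The proofs draw on several earlier ideas. Cardaliaguet, Nolen and Souganidis [8] and Burago, Ivanov and Novikov [6] combine volume conservation with isoperimetry to show that a slow swimmer can cross a fast flow. That work is the closest in method, but its control acts in every state direction and it has no obstacles. For uncontrolled motion, comparisons of phase volume with boundary flux appear in [12,13]. The additional step here uses time reversal to place half of the lost states in a trapping set that contains at most half of the headings at every position. Only the isoperimetric constant of the sphere of headings is then needed, and that constant does not depend on gravity. The construction of this set adapts Conley's Lyapunov functions [11] and the treatment of skew-symmetric graphs in [3]. Its finite-horizon version uses the random shifts of [17].

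The paper makes four contributions:

1. a sharp bound on the lost volume for a fully actuated point mass in a time-invariant potential, under Assumption 2 (Section 3.1);
2. a logarithmic bound on the prediction horizon when the accessible region is bounded (Section 3.2);
3. a bound of order $1/a$ for relative degree two or higher, for bracket-generating systems with volume-preserving drift on compact connected manifolds (Section 3.3); and
4. RCBFs that realize the safe set of the first contribution under bounded disturbances, given explicit margins (Sections 4 and 5).

## 2 Preliminaries

### 2.1 Notation

Let $d\ge3$, let $\|\cdot\|$ be the Euclidean norm, and let $y_+=\max\{y,0\}$. Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, with uniform probability measure $\sigma$. For $\omega\in\mathbb S$, let $\Pi_\omega=I-\omega\omega^{\mathsf T}$. The perimeter of a Borel set $B\subset\mathbb S$ is

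$$\operatorname{Per}(B)=\sup_\xi\int_B\operatorname{div}\xi\,d\sigma,$$

where $\xi$ ranges over smooth tangent fields with $\|\xi\|\le1$. Let $c_d$ be the perimeter of a hemisphere, so $c_3=1/2$. For a state $x=(r,v)$, write $Rx=(r,-v)$.

### 2.2 Model and Problem

Consider the satellite model of [5] with a time-invariant potential $V$,

$$\dot r=v+w_x,\qquad \dot v=-\nabla V(r)+u+w_u. \tag{1}$$

Here $r,v\in\mathbb R^d$. Every input with $\|u\|\le u_{\max}$ is available, and the disturbances satisfy $\|w_u\|\le w_{u,\max}$ and $\|w_x\|\le w_{x,\max}$. The allowed positions and the constraint surfaces are

$$\Omega=\{r\mid h_j(r)<0,\ j=1,\dots,J\},\qquad \Gamma_j=\overline\Omega\cap\{h_j=0\}.$$

Until Section 4, the disturbances are zero and the thrust is limited to a number $a>0$.

**Definition 1.** An *admissible path* is a $C^1$, piecewise $C^2$ curve $r(t)\in\Omega$, on a compact interval of positive length, with $\sup\|\ddot r+\nabla V(r)\|<a$. Write $x\to y$ if an admissible path leads from state $x$ to state $y$. The *round-trip set* is

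$$\mathcal P=\{x\mid x\to Rx\ \text{ and }\ Rx\to x\}.$$

Every state of $\mathcal P$ lies on a safe periodic trajectory, so every inevitable collision state lies outside $\mathcal P$.

Fix an energy $E$. Let $\Omega_E=\{r\in\Omega\mid V(r)<E\}$ be the accessible region, and let $s(r)=\sqrt{2(E-V(r))_+}$ be the speed. We identify $M=\Omega_E\times\mathbb S$ with the set of states $(r,s(r)\omega)$, and we give it the measure

$$d\nu=s^{d-3}\,dr\,d\sigma .$$

For $d=3$, this is ordinary volume averaged over headings.

**Assumption 2.** Each $h_j$ is $C^2$, and for some $c>0$ each set $\{|h_j|\le c\}$ is compact and contains no critical point of $h_j$. The potential $V$ is $C^2$ near $\overline\Omega$. Either $\Omega_E$ is bounded, or $\nabla V(r)\to0$ as $\|r\|\to\infty$.

This assumption does not compare $\|\nabla V\|$ with $a$ on any bounded set. The goal is to bound $\nu(M\setminus\mathcal P)$ by the *braking volume*

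$$\mathcal B=\frac1{(d-1)a}\sum_{j=1}^J\int_{\Gamma_j}s^{d-1}\,dS . \tag{2}$$

For $d=3$, this is the surface integral of the braking distance $s^2/(2a)$.

### 2.3 Mathematical Background

**Definition 3** ([5])**.** A $C^1$ function $H(t,x)$ is a *RCBF* on $\mathcal S_H(t)=\{x\mid H(t,x)\le0\}$ if the following holds for some locally Lipschitz class-$\mathcal K$ function $\alpha$. At every $t$ and every $x\in\mathcal S_H(t)$, some available input gives $\dot H\le\alpha(-H)$ for all allowed disturbances.

We will use two facts about the sphere and three about admissible paths.

**Lemma 4.** For every Borel set $B\subset\mathbb S$,

$$\operatorname{Per}(B)\ge2c_d\,\sigma(B)\quad\text{if }\sigma(B)\le\tfrac12, \tag{3}$$

$$\Big\|\int_B\omega\,d\sigma\Big\|\le\frac{\min\{c_d,\operatorname{Per}(B)\}}{d-1}. \tag{4}$$

**Proof.** Spherical caps minimize perimeter among sets of given measure [7]. The ratio of perimeter to measure of a cap decreases with its radius, because $\sin^{d-2}$ is log-concave. This gives (3).

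For a unit vector $e$, the field $-\Pi_\omega e$ has norm at most one and divergence $(d-1)\,e\cdot\omega$. Hence $(d-1)\int_B e\cdot\omega\,d\sigma\le\operatorname{Per}(B)$. The left side is largest when $B$ is the hemisphere $\{e\cdot\omega>0\}$, so it is also at most $c_d$. ∎

**Lemma 5.**

(i) The relation $\to$ is transitive.

(ii) An admissible path from $x$ to $y$, run backwards, is an admissible path from $Ry$ to $Rx$.

(iii) Suppose a path has duration at least $2t_0$. Each endpoint can be moved by up to $\delta$ in position and $\delta/t_0$ in velocity, while changing $r$ by at most $2\delta$ and $\ddot r$ by at most $10\delta/t_0^2$. In particular, the pairs of states joined by an admissible path of a given duration form an open set.

**Proof.** Parts (i) and (ii) follow from Definition 1. To move the initial state by $(\Delta r,\Delta v)$, add

$$(1-3\tau^2+2\tau^3)\Delta r+t_0\,\tau(1-\tau)^2\Delta v,\qquad \tau=t/t_0\in[0,1].$$

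The two polynomials are bounded by $1$, and their second derivatives by $6$ and $4$. The final state is moved in the same way. Openness follows because $\Omega$ is open and the thrust bound is strict. ∎

By Lemma 5, $\mathcal P$ is open. It is also controlled invariant. Indeed, if $y$ lies on a loop through $x\in\mathcal P$, then $y\to x\to Rx\to Ry$ and $Ry\to Rx\to x\to y$.

## 3 Safe Sets under Low Thrust

Section 3.1 proves the main bound, and Section 3.2 limits the duration of the round trips. Both use Assumption 2. Section 3.3 treats systems that need not be time-reversible or fully actuated.

### 3.1 Infinite Horizon

If no input can leave a set $A$, then the free flow must enter $A$ fast enough to overcome the thrust. The free flow preserves volume, so whatever enters must drain through the constraint surfaces. The next lemma makes this precise for an arbitrary Borel set. It also allows a small leak, which is needed in Section 3.2.

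For $A\subset M$, write $A_r=\{\omega\mid(r,\omega)\in A\}$.

**Lemma 6.** Let $A$ and $A^1,A^2,\dots$ be Borel subsets of $M$. Suppose that every admissible path of duration $1/k$ that starts in $A\setminus A^k$ and ends in $M$ ends in $A$. Let $G(r)=\operatorname{Per}(A_r)$. Then, for every Lipschitz function $\chi(r)\ge0$ with compact support in $\Omega_E$,

$$a\int\chi\,G\,s^{d-3}dr\le\frac1{d-1}\int\|\nabla\chi\|\min\{c_d,G\}\,s^{d-1}dr+\Xi, \tag{5}$$

where $\Xi=\liminf_{k\to\infty}k\int_{A^k}\chi s\,d\nu$.

**Proof.** Let $0<a'<a$, and let $\xi(r,\omega)$ be a smooth field tangent to $\mathbb S$ with $\|\xi\|\le1$. The feedback $u=a'\xi$ is normal to the velocity, so it preserves energy. On $M$ it generates the $C^1$ vector field $X$ given by

$$\dot r=s\omega,\qquad \dot\omega=s^{-1}\big(a'\xi-\Pi_\omega\nabla V\big).$$

Since $\nabla s=-\nabla V/s$,

$$\operatorname{div}_r(s^{d-1}\omega)=-(d-1)s^{d-3}\,\omega\cdot\nabla V=\operatorname{div}_\omega(s^{d-3}\Pi_\omega\nabla V).$$

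Gravity therefore cancels from the following divergence, taken with respect to $dr\,d\sigma$:

$$\operatorname{div}(\chi s^{d-2}X)=s^{d-1}\omega\cdot\nabla\chi+a'\chi s^{d-3}\operatorname{div}_\omega\xi. \tag{6}$$

Let $\Phi_t$ be the local flow of $X$. For large $k$, the hypothesis gives $1_A\circ\Phi_{1/k}-1_A\ge-1_{A^k}$ on the support of $\chi$. Multiply by $k\chi s^{d-2}$, integrate, and change variables in the first term. By dominated convergence, the left side tends to $-\int_A\operatorname{div}(\chi s^{d-2}X)\,dr\,d\sigma$. Thus the integral of (6) over $A$ is at most $\Xi$. Using (4),

$$a'\int\chi s^{d-3}\Big(\int_{A_r}\operatorname{div}_\omega\xi\,d\sigma\Big)dr\le\text{the right side of (5)}. \tag{7}$$

It remains to optimize $\xi$ separately at each position. Let $\xi_1=0,\xi_2,\dots$ be $C^1$-dense among the smooth tangent fields on $\mathbb S$ of norm at most one. Then $G(r)=\sup_i\int_{A_r}\operatorname{div}\xi_i\,d\sigma$, and in particular $G$ is measurable.

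Apply (7) to $\xi=\sum_{i\le n}\theta_i(r)\xi_i(\omega)$, where $\theta_i\ge0$ and $\sum_i\theta_i\le1$. No derivative of $\theta_i$ appears in (7), so mollification extends (7) to measurable $\theta_i$. At each $r$, let the $\theta_i$ select the first maximizing index $i\le n$. Letting $n\to\infty$ and then $a'\to a$ proves (5). ∎

Next, we choose cutoffs that turn the right side of (5) into the braking volume.

**Lemma 7.** Let Assumption 2 hold, and let $U$ be an open ball. There are Lipschitz functions $0\le\chi_n\le1$ with compact support in $\Omega_E$ that increase to $1$ on $U\cap\Omega_E$ and satisfy

$$\limsup_{n\to\infty}\int_U\phi\,\|\nabla\chi_n\|\,s^{d-1}dr\le(d-1)a\,\mathcal B \tag{8}$$

for every continuous $\phi\ge0$ that equals $1$ on $\partial\Omega$.

**Proof.** Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. Let $0\le\chi_0\le1$ be smooth, compactly supported, and equal to $1$ on $U$. Set

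$$\chi_n=\chi_0\;\eta\big(n(E-V)\big)\prod_j\eta(-nh_j).$$

By the coarea formula, the gradient of the $j$th factor contributes at most an average of $\int_{\{h_j=-t\}}\phi\,s^{d-1}1_{\overline\Omega}\,dS$ over $t\in[1/n,2/n]$. The integrand is upper semicontinuous, and the level sets converge in $C^1$ to $\{h_j=0\}$. The upper limit of this contribution is therefore at most $\int_{\Gamma_j}s^{d-1}dS$.

The gradient of the energy factor contributes at most a constant times

$$n^{(3-d)/2}\operatorname{vol}\big(U\cap\Omega\cap\{0<E-V\le2/n\}\big).$$

This tends to zero, because $d\ge3$ and these bounded sets decrease to the empty set. ∎

Lemma 6 controls perimeter rather than volume, and a position at which all headings are lost contributes no perimeter. Time reversal removes this difficulty.

**Lemma 8.** There is a Borel set $A\subset M\setminus\mathcal P$ with the following properties.

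(i) If $x\in A$, $y\in M$ and $x\to y$, then $y\in A$.

(ii) $A\cap RA=\emptyset$.

(iii) $A\cup RA$ equals $M\setminus\mathcal P$ up to a $\nu$-null set.

**Proof.** Let $y_1,y_2,\dots$ be dense in $\Omega\times\mathbb R^d$, and define

$$L(x)=\sum_{k\,:\,x\to y_k}3^{-k},\qquad \psi(x)=L(x)-L(Rx).$$

By Lemma 5(iii), $L$ is lower semicontinuous and hence Borel. Two states have the same value of $L$ exactly when they reach the same points $y_k$.

If $x\to y$, then $L(y)\le L(x)$. Also $Ry\to Rx$, so $L(Rx)\le L(Ry)$. Thus $\psi$ does not increase along admissible paths. Moreover $\psi\circ R=-\psi$, and $\psi=0$ on $\mathcal P$. The set $A=\{x\in M\mid\psi(x)<0\}$ therefore avoids $\mathcal P$ and satisfies (i) and (ii).

For (iii), suppose that $x_-\to x\to x_+$ and $\psi(x_-)=\psi(x_+)=0$. Then

$$L(x_-)\ge L(x)\ge L(x_+)=L(Rx_+)\ge L(Rx)\ge L(Rx_-)=L(x_-).$$

All six states therefore reach the same points $y_k$. The set $\{y\mid Rx_+\to y\to Rx\}$ is open, and it contains the midpoint of a path from $Rx_+$ to $Rx$. It thus contains some $y_k$, which gives $x\to y_k\to Rx$. Likewise, $\{y\mid x_-\to y\to x\}$ contains some $y_l$, which gives $Rx\to y_l\to x$. Hence $x\in\mathcal P$.

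Along any arc of the free flow, the times at which $\psi=0$ form an interval. We have shown that the interior of this interval gives states of $\mathcal P$. The Borel set $\{x\in M\mid\psi(x)=0\}\setminus\mathcal P$ thus meets each arc at no more than two times. The free vector field does not vanish on $M$, so this set is null by Fubini's theorem in flow-box coordinates. ∎

We can now state the main result.

**Theorem 9.** Let Assumption 2 hold. Then, for every $a>0$,

$$\nu(M\setminus\mathcal P)\le\mathcal B. \tag{9}$$

If in addition $s\le\bar s$ on $\Omega_E$, then for every $\ell\ge0$,

$$\nu\big(\{(r,\omega)\in M\setminus\mathcal P\mid\operatorname{dist}(r,\partial\Omega)\ge\ell\}\big)\le e^{-(d-1)a\ell/\bar s^2}\,\mathcal B. \tag{10}$$

**Proof.** First, the positions of $M\setminus\mathcal P$ lie in some ball $U$. This is clear if $\Omega_E$ is bounded. Otherwise $\Omega$ contains the exterior of a ball, $\nabla V\to0$, and $s^2=o(\|r\|)$. The constant acceleration $\ddot r=-(a/2)\omega$ takes $(r,s\omega)$ to $(r,-s\omega)$ along a segment of length $s^2/a$. For large $\|r\|$ this path is admissible for every $\omega$, so all such states belong to $\mathcal P$.

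Take $A$ from Lemma 8, and let $F(r)=\sigma\big((M\setminus\mathcal P)_r\big)$. Property (ii) gives $\sigma(A_r)\le1/2$, and property (iii) gives $F(r)=2\sigma(A_r)$ for almost every $r$. By (3),

$$G\ge c_dF\quad\text{almost everywhere.}$$

By property (i), Lemma 6 applies with every $A^k$ empty. Since $G=0$ outside $U$,

$$a\,c_d\int\chi_nF\,s^{d-3}dr\le\frac{c_d}{d-1}\int_U\|\nabla\chi_n\|\,s^{d-1}dr.$$

Letting $n\to\infty$ and using (8) proves (9).

For (10), let $\gamma=(d-1)a/\bar s^2$ and $\phi=\exp\big(\gamma\min\{\operatorname{dist}(r,\partial\Omega),\ell\}\big)$. Apply (5) to $\chi=\chi_n\phi$. The right side is finite, so the left side is too. On the right, the term containing $\nabla\phi$ is at most

$$\frac{\gamma}{d-1}\int_{\{\operatorname{dist}<\ell\}}\chi_n\phi\,G\,s^{d-1}dr\le a\int_{\{\operatorname{dist}<\ell\}}\chi_n\phi\,G\,s^{d-3}dr.$$

Subtracting this quantity from both sides leaves

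$$a\,e^{\gamma\ell}\int_{\{\operatorname{dist}\ge\ell\}}\chi_nG\,s^{d-3}dr\le\frac{c_d}{d-1}\int_U\phi\,\|\nabla\chi_n\|\,s^{d-1}dr.$$

Now use $G\ge c_dF$ and (8). ∎

For $d=3$, Theorem 9 says that the braking distance of [5] remains a valid measure of lost volume when the gravity term is deleted from $a_{\max}$. If $\Omega_E$ is bounded and nonempty, the lost fraction of states is at most $a_0/a$, where

$$a_0=\frac1{\operatorname{vol}(\Omega_E)}\sum_j\int_{\Gamma_j}(E-V)_+\,dS.$$

Any thrust above $a_0$ therefore gives a nonempty open controlled invariant set that respects all $J$ constraints at once. The free motion may be chaotic, and no equilibrium or backup orbit has to be known.

The constant cannot be improved, even for point-mass gravity.

**Proposition 10.** For all $g_0>a>0$, there are a point-mass potential, a spherical obstacle and an energy satisfying Assumption 2 for which every state of $M$ leads to an inevitable collision and $\nu(M)\ge(a/g_0)\mathcal B>0$.

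**Proof.** Let $h_1=\rho^2-\|r\|^2$, $V=-g_0\rho^2/\|r\|$ and $E=\tfrac12-g_0\rho$. For large $\rho$, states of $M$ have speed at most $1$ and altitude at most $1/g_0$. Choose $t_1>0$ with $1/g_0+t_1<(g_0-a)t_1^2/4$.

Until collision or time $t_1$, the speed and altitude are bounded independently of $\rho$. Hence, for large $\rho$ and every input with $\|u\|\le a$,

$$\frac{d^2}{dt^2}\|r\|\le\frac{\|v\|^2}{\rho}-\frac{g_0\rho^2}{\|r\|^2}+a\le-\frac{g_0-a}2.$$

Collision therefore occurs before $t_1$. Finally, $|s\,ds|\le g_0\,d\|r\|$ along a radius, so

$$\nu(M)\ge\frac{\operatorname{area}(\Gamma_1)}{g_0}\int_0^1s^{d-2}ds=\frac a{g_0}\,\mathcal B.\qquad∎$$

### 3.2 Finite Horizon

Theorem 9 does not limit the duration of a round trip. If the state space is covered by $N$ cells, a pigeonhole argument suggests a horizon proportional to $N$. We show that a horizon proportional to $\log N$ suffices.

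Call an open set $C\subset\Omega\times\mathbb R^d$ *$T$-reversible* if it meets $RC$, or if admissible paths of duration less than $T$ lead both from $C$ to $RC$ and from $RC$ to $C$.

**Theorem 11.** Let Assumption 2 hold with $\Omega_E$ bounded, and let $s\le\bar s$ on $\Omega_E$. Let $C_1,\dots,C_N$ be open subsets of $\Omega\times\mathbb R^d$, let $\theta,\beta\in(0,1)$, and set

$$T=\frac{2\bar s}{c_d\,\theta\,a}\log\frac N\beta. \tag{11}$$

Let $D$ be the part of $M$ covered by the sets $C_i$ that are not $T$-reversible. Then

$$\nu(D)\le\frac{\mathcal B+2\theta\beta\,\nu(M)}{(1-\theta)(1-\beta)}. \tag{12}$$

**Proof.** Discard the $T$-reversible sets. Replacing $C_i$ by $RC_i$ where necessary, we may assume that no admissible path of duration less than $T$ leads from $C_i$ to $RC_i$. After this replacement, $D\subset\bigcup_i(C_i\cup RC_i)$.

Let $\tau_i(x)\in[0,\infty]$ be the infimum of the durations of admissible paths from $C_i$ to $x$, with $\tau_i=0$ on $C_i$. By Lemma 5, $\tau_i$ is upper semicontinuous. Joining a path from $C_i$ to $x$ with the reversal of a path from $C_i$ to $Rx$ shows that

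$$\tau_i(x)+\tau_i(Rx)\ge T. \tag{13}$$

First, we construct a random set to which Lemma 6 applies. Let $\zeta_i$ be independent exponential random variables with rate $\lambda=c_d\theta a/\bar s$. The event $\mathcal G=\{\max_i\zeta_i<T/2\}$ fails with probability at most $Ne^{-\lambda T/2}=\beta$. Define

$$\varphi(x)=\max_i\big(\zeta_i-\tau_i(x)\big)_+,\qquad\psi=\varphi-\varphi\circ R.$$

On $\mathcal G$, let $A=M\cap\{\psi>0\}$ and $A^k=M\cap\{0<\psi\le2/k\}$. Off $\mathcal G$, let these sets be empty.

Along an admissible path of duration $t$, the function $\varphi$ falls by at most $t$, and $\varphi\circ R$ rises by at most $t$. Hence Lemma 6 applies. Since $A\cap RA=\emptyset$, inequalities (3) and (5) give

$$2c_da\int_A\chi\,d\nu\le\frac{c_d}{d-1}\int\|\nabla\chi\|s^{d-1}dr+\bar s\liminf_{k\to\infty}k\int_{A^k}\chi\,d\nu. \tag{14}$$

Next, we estimate the leak. Fix $x\in M$, and let $p(x)=\Pr(x\in A)$. By (13), the index sets $I=\{i\mid\tau_i(x)<T/2\}$ and $I'=\{i\mid\tau_i(Rx)<T/2\}$ are disjoint. Therefore

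$$Y=\max_{i\in I}\big(\zeta_i-\tau_i(x)\big)_+,\qquad Y'=\max_{i\in I'}\big(\zeta_i-\tau_i(Rx)\big)_+$$

are independent, where an empty maximum is zero. On $\mathcal G$, we have $\psi(x)=Y-Y'$.

Let $y\ge0$, and condition on the first index $i\in I$ with $\zeta_i-\tau_i(x)>y$. The excess of this variable over $y$ is again exponential with rate $\lambda$. Thus $\Pr(y<Y\le y+t)\le\lambda t\Pr(Y>y)$. Conditioning on $Y'$ gives

$$k\Pr(x\in A^k)\le2\lambda\Pr(Y>Y')\le2\lambda\big(p(x)+\beta\big).$$

Take expectations in (14), apply Fatou's lemma, and use the cutoffs of Lemma 7 with $U\supset\Omega_E$. Since $\lambda\bar s=c_d\theta a$, the result is

$$2(1-\theta)\int p\,d\nu\le\mathcal B+2\theta\beta\,\nu(M). \tag{15}$$

Finally, if $x\in C_i$, then $Y$ is almost surely positive and has no atoms. Hence $Y\ne Y'$ almost surely, and $p(x)+p(Rx)\ge1-\beta$. This inequality is symmetric in $x$ and $Rx$, so it holds on $D$. Because $R$ preserves $\nu$, we obtain $2\int p\,d\nu\ge(1-\beta)\nu(D)$. Together with (15), this proves (12). ∎

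For small cells, the approximate round trips can be closed exactly.

**Corollary 12.** In Theorem 11, suppose the $C_i$ cover $M$ and have diameter at most $\delta$ in position and $\delta/t_0$ in velocity. Suppose $V$ is $C^2$ within distance $2\delta$ of $\Omega$, with $\|\nabla V\|\le\bar g$ and $\|\nabla^2V\|\le\Lambda$ there. Then every state of $M\setminus D$ with speed at least $(a+\bar g)t_0+\delta/t_0$ lies on a periodic trajectory of period less than $2T$. This trajectory stays within $2\delta$ of $\Omega$ and uses thrust less than $a+(10t_0^{-2}+2\Lambda)\delta$.

**Proof.** Such a state $x$ lies in a $T$-reversible cell $C$. Velocities in $C$ differ from velocities in $RC$ by at least $2(a+\bar g)t_0$. Thus $C\cap RC=\emptyset$, and both connecting paths last at least $2t_0$. Move their endpoints to $x$ and $Rx$ by Lemma 5(iii). ∎

If $\Omega_E$ lies in a cube of side $b$, a grid gives

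$$N\le\big(1+\sqrt d\,b/\delta\big)^d\big(1+2\sqrt d\,\bar s\,t_0/\delta\big)^d.$$

For fixed margins and speed threshold, the bounds $\bar g$ and $\Lambda$ therefore enter (11) only inside the logarithm. The leading factor $\bar s/a$ is the braking time in empty space.

### 3.3 General Relative Degree

We now drop time reversal and full actuation. Let $\mathcal M$ be a compact connected Riemannian manifold without boundary, with volume measure $m$ and $m(\mathcal M)=1$. Consider

$$\dot x=f(x)+\sum_{i=1}^qu_ig_i(x),\qquad\|u\|\le a, \tag{16}$$

with smooth vector fields, and write $Xh$ for the derivative of $h$ along $X$. Let $h$ be smooth, with $0$ as a regular value. The rate at which the free flow carries volume into $\{h>0\}$ is

$$\mathcal F_h=\int_{\{h=0\}}\frac{(fh)_+}{\|\nabla h\|}\,dS.$$

**Theorem 13.** Suppose $f$ preserves $m$, and the Lie algebra generated by $f,g_1,\dots,g_q$ spans every tangent space. There is a constant $K$, depending only on $\mathcal M$ and these fields, with the following property. For every $a\in(0,1]$ and every $h$ as above with $g_1h=\dots=g_qh\equiv0$, the states in $\{h\le0\}$ that cannot be kept there forever have measure at most $K\mathcal F_h/a$.

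**Proof.** We first prove a global form of the Poincaré inequality for bracket-generating fields (cf. [15]). For a bounded function $\varphi$, let $W(\varphi)$ be the sum of the total variations of the distributions $f\varphi,g_1\varphi,\dots,g_q\varphi$. We claim that

$$\iint|\varphi(x)-\varphi(y)|\,dm(x)\,dm(y)\le K_0W(\varphi). \tag{17}$$

Let $X$ be one of the fields. Differentiating $\int(\varphi\circ e^{tX})\chi\,dm$ in $t$, for smooth test functions $\chi$, gives $\|\varphi\circ e^{tX}-\varphi\|_{L^1}\le\text{const}\cdot W(\varphi)$ for bounded $t$. The Jacobians of the flows are bounded. By telescoping, the same estimate holds for each fixed composition $\Psi_{\mathbf t}=e^{t_nX_n}\circ\dots\circ e^{t_1X_1}$ with bounded $\mathbf t$.

Fix $x_0,y_0\in\mathcal M$. Under the bracket condition, some composition makes $\mathbf t\mapsto\Psi_{\mathbf t}(x_0)$ a submersion at some $\mathbf t_0$, and any two points are joined by a composition. These are consequences of the orbit theorem and the Chow–Rashevskii theorem [1]. By appending flows, we may assume $\Psi_{\mathbf t_0}(x_0)=y_0$.

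After freezing all but $\dim\mathcal M$ suitable times, the map $(x,\mathbf t)\mapsto(x,\Psi_{\mathbf t}(x))$ is a local diffeomorphism onto a neighborhood of $(x_0,y_0)$. Integrating the $L^1$ estimate in $\mathbf t$ bounds the integral in (17) over that neighborhood. Compactness of $\mathcal M\times\mathcal M$ proves the claim.

Now let $\tau(x)$ be the supremum of the times for which a trajectory of (16) from $x$ can remain in $\{h<0\}$. On this set, $\tau$ is positive and lower semicontinuous. Where finite, it decreases at least at unit rate along trajectories. If $\tau(x)=\infty$, a limit of longer and longer trajectories remains in $\{h\le0\}$ forever, since the input set is compact and convex. It therefore suffices to bound $m(\{\tau<\infty\})$.

Let $A=A(t)=\{x\mid h(x)<0,\ \tau(x)\le t\}$. The indicator $1_A$ is nondecreasing along the flows of $f\pm ag_i$ in $\{h<0\}$. Hence $f1_A$ is a nonnegative measure there, and $a|g_i1_A|\le f1_A$.

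Let $\chi_n=\eta(-nh)$, with $\eta$ as in Lemma 7. Then $g_i\chi_n=0$. Since $f$ preserves $m$, we have $\int f\chi_n\,dm=0$ and

$$\int\chi_n\,d(f1_A)=-\int_Af\chi_n\,dm\le\tfrac12\|f\chi_n\|_{L^1}\longrightarrow\mathcal F_h,$$

where the limit follows from the coarea formula. The product rule now gives $\limsup_nW(\chi_n1_A)\le(3+q/a)\mathcal F_h$. By (17),

$$m(A)\big(1-m(A)\big)\le K_1\mathcal F_h/a,\qquad K_1=K_0(3+q)/2. \tag{18}$$

Each finite level set of $\tau$ avoids the zeros of $f$ and meets each free arc in $\{h<0\}$ at most once, so it is null. Thus $m(A(t))$ is continuous in $t$ and starts at zero.

If $K_1\mathcal F_h/a<1/4$, then (18) prevents $m(A(t))$ from reaching $1/2$, and so $m(A(t))\le2K_1\mathcal F_h/a$ for all $t$. Otherwise $m(A(t))\le1\le4K_1\mathcal F_h/a$. Take $K=4K_1$ and let $t\to\infty$. ∎

The condition $g_ih\equiv0$ holds whenever $h$ has relative degree two or higher. Theorem 13 allows underactuation and Coriolis forces. Its constant is uniform over constraints, but unlike the constant in Theorem 9, it depends on the dynamics.

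## 4 Switched Robust Control Barrier Functions

This section returns to (1) with both disturbances. Surrounding a reference trajectory by a tracking tube is standard. The purpose here is to state how much thrust and clearance must be reserved for the set $\mathcal P$ to be robustly safe.

**Theorem 14.** Let $\kappa,\epsilon>0$. Suppose all positions within distance $\epsilon$ of $\Omega$ are safe, and $V$ is $C^2$ near this set, with $\|\nabla^2V\|\le\kappa^2$ on it. Suppose also that

$$w_{x,\max}\le\frac{\kappa\epsilon}2,\qquad a+w_{u,\max}+\sqrt5\,\kappa^2\epsilon\le u_{\max}. \tag{19}$$

Then for every $x_0\in\overline{\mathcal P}$ there is a smooth periodic curve $\bar r(t)\in\Omega$ such that

$$H(t,x)=\|e\|^2+\|z\|^2-\epsilon^2,\qquad e=r-\bar r(t),\quad z=e+\frac{v-\dot{\bar r}(t)}\kappa,$$

is a RCBF for (1) with $\alpha(y)=\kappa y$. Moreover $H(0,x_0)<0$, every state of $\mathcal S_H(t)$ is safe, and a locally Lipschitz feedback renders $\mathcal S_H$ forward invariant within the input bound.

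**Proof.** Take a periodic admissible trajectory through a state of $\mathcal P$ close to $x_0$, and mollify it in time. For a narrow mollifier, the result $\bar r$ stays in $\Omega$, satisfies $\|\ddot{\bar r}+\nabla V(\bar r)\|<a$, and gives $H(0,x_0)<0$. On $\mathcal S_H$ we have $\|e\|\le\epsilon$, so these states are safe.

Choose $z_0>0$ with $w_{u,\max}z_0\le\kappa^2\epsilon^2/4$, and let

$$u=\ddot{\bar r}+\nabla V(r)-2\kappa^2z-w_{u,\max}\frac z{\max\{\|z\|,z_0\}}.$$

On $\mathcal S_H$, the Cauchy–Schwarz inequality and (19) give

$$\|u\|\le a+\kappa^2\big(\|e\|+2\|z\|\big)+w_{u,\max}\le u_{\max}.$$

The closed loop is

$$\dot e=\kappa(z-e)+w_x,\qquad \dot z=-\kappa(z+e)+w_x+\frac1\kappa\Big(w_u-\frac{w_{u,\max}\,z}{\max\{\|z\|,z_0\}}\Big).$$

With $\varrho^2=\|e\|^2+\|z\|^2$, it follows that

$$\tfrac12\dot H\le-\kappa\varrho^2+\frac{\kappa\epsilon\varrho}{\sqrt2}+\frac{\kappa\epsilon^2}4\le-\frac\kappa2\big(\varrho^2-\epsilon^2\big).$$

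Thus $\dot H\le-\kappa H$ for all allowed disturbances, which also gives forward invariance. ∎

As in the switching scheme of [5], the RCBF condition need not always be enforced. Any controller may act while the state is in $\mathcal P$. No later than the first time the state reaches $\partial\mathcal P$, one activates the RCBF that Theorem 14 provides at the current state. It may be released whenever the state is again in $\mathcal P$, provided switching times do not accumulate.

## 5 Spacecraft Application and Discussion

Let $d=3$, and let $V$ be generated by any fixed mass distribution with gravitational parameter $\mu$, contained in a ball of radius $\rho_0$ about the origin. Take $\Omega=\{\|r\|>\rho\}$ with $\rho>\rho_0$. By Newton's shell theorem, the mean of $-V$ over $\partial\Omega$ is $\mu/\rho$ for every such distribution. Theorem 9 gives

$$\nu(M\setminus\mathcal P)\le\frac{4\pi\big(\mu\rho+\rho^2E_+\big)}a. \tag{20}$$

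For $E\le0$, this is the volume of a ball of radius $(3\mu\rho/a)^{1/3}$. A design that requires thrust to exceed gravity must exclude a ball of radius about $(\mu/a)^{1/2}$. As $a\to0$, such a design loses volume of order $a^{-3/2}$, whereas (20) is of order $a^{-1}$.

For the Ceres scenario of [5], the data are

- $\mu=6.26325\times10^{10}\ \mathrm{m^3/s^2}$ and $\rho_0=476$ km;
- $u_{\max}=10^{-4}\ \mathrm{m/s^2}$;
- $w_{u,\max}=5\times10^{-6}\ \mathrm{m/s^2}$ and $w_{x,\max}=2\times10^{-6}$ m/s.

Take $\rho=500$ km. Since $\|\nabla^2V\|\le2\mu/(\|r\|-\rho_0)^3$, Theorem 14 applies with $\kappa=0.1\ \mathrm s^{-1}$, $\epsilon=4\times10^{-5}$ m and $a=9.4\times10^{-5}\ \mathrm{m/s^2}$.

At every energy $E\le0$, the lost volume is then less than that of a ball of radius $10^7$ m. The first three RCBFs in [5] exclude balls of radii $3.63\times10^7$, $3.21\times10^7$ and $2.50\times10^7$ m. These have at least 47, 33 and 15 times that volume.

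The flyby in [5] starts at energy approximately $-842\ \mathrm{m^2/s^2}$. At this energy, $\Omega_E$ contains all allowed positions out to radius $7.39\times10^7$ m. Hence more than 99.7% of $M$, measured by $\nu$, can be kept safe under both disturbances.

For an exact point mass, conserved orbital elements already give a large safe set, and the fourth RCBF in [5] exploits orbital motion. The estimate (20) needs no such structure and holds for every fixed shape and density.

Three limitations should be noted. First, the theorems bound the measure of the lost states but do not give an efficient algorithm for finding round trips. Second, the tubes of Theorem 14 can be very thin, and propellant is not limited. Third, the sharp bound requires a time-invariant field. It covers an axisymmetric body spinning about its axis. For a rotating irregular body such as Eros, it applies only if the time-varying part of gravity is included in $w_u$ and the keep-out region is fixed.

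## 6 Conclusions

For a fully actuated point mass in a time-invariant potential satisfying Assumption 2, the states of a given energy that cannot be kept safe have measure at most the braking volume. The constant is sharp, and thrust need not exceed gravity. On bounded regions, with small margins, nearly the same measure of states is certified by round trips whose duration is of order the braking time times a logarithm. Explicit thrust and clearance reserves turn round trips into RCBFs under matched and unmatched disturbances. Two questions remain open: whether a field-independent bound holds in rotating frames, and whether the round trips can be computed efficiently on board.
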